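# Moving One Appointment at a Time Is Asymptotically Optimal for Appointment Scheduling with Time-Dependent No-Shows

Claude

*Autonomous unpublished manuscript*

**Abstract.** When attendance depends on the time of the appointment, the appointment scheduling problem (ASP) is nonconvex, and gradient methods guarantee only stationarity. We show that this guarantee can be very weak: with a linear show-up function, a strict local minimum can cost order $n$ times the optimum, where $n$ is the number of patients. We then show that one additional test removes the difficulty. Suppose that service times are independent and identically distributed (i.i.d.) with a continuous distribution and a finite third moment, that cost rates are fixed, and that the show-up probability follows a fixed smooth profile over the session with values strictly between 0 and 1. Call a stationary schedule *balanced* if deleting an appointment never saves more than the cheapest additional appointment would cost. Every balanced schedule is within a factor $1+o(1)$ of the global optimum as $n\to\infty$, uniformly in the session length. This covers every schedule that cannot be improved by moving a single appointment. Under the same assumptions, the optimal cost has order $n$, $n^{4/3}$, or $n^2$ as the load is below, at, or above a threshold set by the harmonic mean of the profile. Above the threshold, an explicit block schedule that uses only the mean of the service time is asymptotically optimal.

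**Keywords:** appointment scheduling • no-show • decision-dependent uncertainty • global optimality • local search

## 1. Introduction

An outpatient clinic sets appointment times to balance patient waiting against provider idle time and overtime. If all patients attend with the same probability, the expected cost is convex in these times. In practice, attendance varies over the day (Kong et al. 2020). Moving an appointment then changes the distribution of the workload, and convexity is lost.

Homem-de-Mello et al. (2022) formulate this problem for general smooth show-up functions and develop a simulation-based gradient method for it. Because the method seeks stationary points, they run it from several starting schedules and keep the best result. Their work leaves two basic questions open. When can a computed schedule be trusted to be close to the global optimum? And what does the global optimum look like?

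This paper answers both questions for large numbers of patients with i.i.d. service times. A gradient compares each appointment only with nearby times, so it cannot detect that one part of the day holds too many patients and a distant part too few. We add a *price test*, which compares the saving from deleting an appointment with the cost of inserting one elsewhere. Stationarity and the price test are both necessary for optimality. Our main result is that together they are asymptotically sufficient, however many peaks the show-up profile has and however heavily the session is booked.

The following contributions all hold under Assumption 1 in Section 3.

- Stationarity alone can lose a factor of order $n$, even for a linear show-up function (Proposition 3).
- The price test alone loses at most a constant factor. Together with stationarity it loses a factor $1+o(1)$, uniformly in the session length, and both conditions need only hold approximately (Theorem 5).
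- We find the critical load, a convex program that describes optimal schedules below it, and an explicit asymptotically optimal schedule above it (Theorem 11). Above the critical load, the relative value of knowing the service distribution beyond its mean tends to zero.

## 2. Literature Review

With exogenous attendance, global methods for the ASP rely on convexity or its discrete analogues (Denton and Gupta 2003, Begen and Queyranne 2011). Kaandorp and Koole (2007) and Zacharias and Yunes (2020) use multimodularity to justify local search in slotted models with a constant show-up probability. Zacharias and Yunes (2020) also prove supermodularity under more general conditions, and Proposition 4 uses a version of that property.

For time-dependent attendance, LaGanga and Lawrence (2012) give a heuristic, and Kong et al. (2020) approximate a distributionally robust model. The closest work to ours is Homem-de-Mello et al. (2022), whose model we adopt. Khalilpourazari and Hashemi Doulabi (2026) give an exact mixed-integer formulation of a richer discrete model and solve instances with up to 14 patients. We know of no earlier result that bounds the global optimality gap of a local search method under time-dependent attendance.

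A second stream studies large sessions. Armony et al. (2019) find asymptotically optimal schedules for overloaded systems with a constant show-up probability, and Theorem 11(iii) reduces to their fluid schedule in that case. Zhou et al. (2021) prove that equal spacing is asymptotically optimal in the classical model. Lipscomb et al. (2024) obtain block bookings from a fluid model of unpunctuality. These papers analyze particular schedules, whereas Theorem 5 applies to every schedule that passes two tests.

We borrow several ideas. Supplementing gradient descent with deletion and insertion is the principle behind birth–death dynamics for mean-field optimization (Rotskoff et al. 2019). That theory concerns a convex functional of a measure, whereas our leading-order cost can depend on the individual gaps between appointments. The averaging in Lemma 9 is the classical argument for regular arrivals (Hajek 1983). Step 4 of Proposition 10 is an analogue of the Gibbs–Duhem relation in thermodynamics, and the construction in Theorem 11(iii) resembles ironing (Myerson 1981).

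## 3. The Model

### 3.1. Problem Description

A single provider serves $n\ge2$ punctual patients in order of appointment. A *schedule* is a vector $r$ with $0\le r_1\le\dots\le r_n\le T$. Put $r_0=0$ and $r_{n+1}=T$. Table 1 lists the notation.

**Table 1.** Notation

| Notation | Description |
|---|---|
| $x_i=r_{i+1}-r_i$ | Gap after appointment $i$, for $0\le i\le n$ |
| $p(t)$, $p_i=p(r_i)$ | Show-up probability |
| $A_i$, $U_i$, $Y_i=A_iU_i$ | Attendance indicator, service time, and work of patient $i$ |
| $W_i$, $w_i=\mathbb EW_i$ | Waiting time and its mean; $W_{n+1}=L$ is the overtime |
| $c_w$, $c_I$, $c_o$ | Cost rates of waiting, idle time, and overtime |
| $c_L$, $N$ | $c_o+c_I$ and $n+T$ |

**Assumption 1.** *All $A_i$ and $U_i$ are independent. The $U_i$ are copies of a nonnegative variable $U$ with a continuous distribution, $\mathbb EU=1$, and $\mathbb EU^3<\infty$. We have $p(t)=P(t/T)$, where $P:[0,1]\to(0,1)$ has a Lipschitz derivative. The cost rates satisfy $c_w,c_I>0$ and $c_o\ge0$. The profile $P$, the law of $U$, and the cost rates do not vary with $n$ or $T$.*

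The condition $\mathbb EU=1$ only fixes the unit of time. The letters $C$ and $c$ denote positive constants that depend on these fixed data and may change from line to line.

### 3.2. Problem Formulation

Waiting times satisfy $W_1=0$ and $W_{i+1}=(W_i+Y_i-x_i)^+$. The idle time in $[0,T]$ is $T+L-\sum_iY_i$. For arbitrary gaps $x\ge0$ and show-up probabilities $q\in[0,1]^n$, define
$$F(x,q)=\sum_{i=1}^n q_i\big(c_ww_i(x,q)-c_I\big)+c_Lw_{n+1}(x,q).$$
The expected total cost of a schedule is $f(r)=c_IT+F(x,\mathbf p)$, where $\mathbf p=(p_i)$. We write $r^*$ for an optimal schedule and $f^*$ for its cost.

Put $b_j=c_wp_j$ for $j\le n$ and $b_{n+1}=c_L$, and define
$$\gamma_i=\sum_{j>i}b_j\mathbf 1\{W_{i+1}>0,\dots,W_j>0\},\qquad y_i=\mathbb E\gamma_i,\qquad \Delta_i=\frac{\partial F}{\partial q_i}(x,\mathbf p).$$
Note that $y_0=0$ and $-c_I\le\Delta_i\le Cn$.

We have $W_j=\max_{k\le j}\sum_{i=k}^{j-1}(Y_i-x_i)$, and the maximum is attained at the last index $k\le j$ with $W_k=0$. Hence $\sum_jb_jW_j$ is convex in the variables $Y_i-x_i$, with subgradient $(\gamma_i)$. In particular, $F(\cdot,\mathbf p)$ is convex with subgradient $-y$.

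Sums of the $Y_i$ have no atom except at zero, so $y$ is continuous on $x\ge0$. The same holds for any $q$, and $F$ is affine in each $q_i$. Thus $f$ is continuously differentiable relative to the closed set of schedules, with
$$\frac{\partial f}{\partial r_i}=y_i-y_{i-1}+p'(r_i)\Delta_i. \tag{1}$$

We also need a second expression for the cost. Let $V(s)$ be the right-continuous workload at time $s\ge0$, and let $v=\mathbb EV$. The pathwise identity $\int_0^\infty V\,ds=\sum_i(Y_iW_i+Y_i^2/2)$ (Brumelle 1971) gives
$$f(r)=c_IT+\int v\,d\omega-\kappa\sum_ip_i,\qquad \omega=c_w\,ds+c_L\delta_T,\quad \kappa=c_I+\tfrac12c_w\mathbb EU^2. \tag{2}$$
Finally, let $\bar I_r(dt)$ be the measure of expected idle time on $[0,T]$, and let $\bar I_r$ be its total mass.

### 3.3. Basic Estimates and Poor Local Minima

The first lemma collects standard estimates, including a version of the bound of Kingman (1962).

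**Lemma 1.** *Let $S_k$ be the partial sums of independent variables $Y_i-\mathbb EY_i$ with arbitrary show-up probabilities. For $l\ge1$ and $0<\theta\le1$,*
$$\mathbb E\max_{k\le l}|S_k|^3\le Cl^{3/2},\qquad \mathbb P\Big(\sup_{k\ge l}(S_k-\theta k)\ge0\Big)\le \frac{C}{\theta^{3}l^{3/2}},\qquad \mathbb E\sup_{k\ge0}(S_k-\theta k)\le \frac C\theta .$$
*For fixed $\theta$, the last supremum is uniformly integrable over all choices of probabilities. If the probabilities lie in the range of $P$, then $\mathbb ES_l^+\ge c\sqrt l$.*

**Proof.** The first bound follows from the Doob and Marcinkiewicz–Zygmund inequalities. Split $k\ge l$ into the ranges $[2^jl,2^{j+1}l)$. For $z\ge0$ and $a>0$, we have $\mathbf 1\{z\ge a\}\le z^3/a^3$ and $(z-a)^+\le z^3/a^2$. Summing over the ranges gives the second bound and
$$\mathbb E\sup_{k\ge l}(S_k-\theta k)^+\le C\theta^{-2}l^{-1/2}.$$
Combine this with the first bound. Taking $l=\lceil\theta^{-2}\rceil$ gives the third bound, and taking $l$ large gives uniform integrability. Finally, $2\mathbb ES_l^+=\mathbb E|S_l|\ge(\mathbb ES_l^2)^2/\mathbb E|S_l|^3$, and $\operatorname{Var}Y_i\ge p_i(1-p_i)\ge c$. □

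**Lemma 2.** *Every schedule has the following properties.*

(i) *If $1\le i<i+l\le n+1$ and $\iota$ is the expected idle time in $[r_i,r_{i+l}]$, then $w_{i+l}+\iota\ge c\sqrt l$.*

(ii) *For $1\le l\le n/2$, we have $n\sqrt l\le C(f(r)+l\bar I_r)$. Also, $N\le Cf(r)$ and $\sup v\le C\sqrt{f(r)}$.*

(iii) *Uniformly in $t\in[0,T]$,*
$$\#\{1\le i\le n:r_i\le t\}=\int_0^t\frac{ds}{p(s)}-\int_0^t\frac{\bar I_r(ds)}{p(s)}+O\big(\sqrt{f(r)}\big).$$

**Proof.** Conservation of work gives
$$w_i+\sum_{k=i}^{i+l-1}(p_k-x_k)=w_{i+l}-\iota. \tag{3}$$
Moreover, $W_{i+l}\ge(W_i+\sum_{k=i}^{i+l-1}(Y_k-x_k))^+$, and $W_i$ is independent of the sum. Jensen's inequality and (3) give $w_{i+l}\ge\mathbb E(S_l-\iota)^+$, which proves (i).

Summing (i) over $i\le n-l$ proves the first claim of (ii). The second follows from $l=1$ and $f(r)\ge c_I\bar I_r\ge c_I(T-n)$. Because $v$ decreases at rate at most one, $v(t)^2\le2\int_0^\infty v\,ds\le Cf(r)$.

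For (iii), integrate $1/p$ against the identity $\sum_ip_i\delta_{r_i}=dv+ds-\bar I_r(ds)$, where $v(0-)=0$. The total variation of $1/p$ is at most $C$, so integration by parts bounds the $dv$ term by $C\sup v$. □

Define the *critical load*
$$\rho_c=\int_0^1\frac{ds}{P(s)}.$$
For $T\ge1$ and $0<\theta\le1$, consider the schedule with $r_1=0$ and $r_{i+1}=\min\{T,r_i+(1+\theta)p(r_i)\}$. It has room for $\rho_cT/(1+\theta)+O(1)$ patients before time $T$. By Lemma 1, each of them waits at most $C/\theta$ on average. The remaining patients are booked at $T$. Therefore
$$f^*\le c_IT+\frac{Cn}{\theta}+C\Big[\Big(n-\frac{\rho_cT}{1+\theta}\Big)^+\Big]^2. \tag{4}$$

The next example has the load and the range of show-up probabilities used in the basic experiment of Homem-de-Mello et al. (2022).

**Proposition 3.** *Let $P(s)=0.1+0.8s$ and $T=n/2$. For every $n\ge3$, the schedule $r=0$ is a strict local minimum, and $f(0)\ge cnf^*$.*

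**Proof.** By symmetry, $\Delta_i=\Delta_n\ge0.1c_w(n-1)$. Also, $y_{i-1}\le b_i+y_i$ and $p'=1.6/n$. By (1),
$$\frac{\partial f}{\partial r_i}\ge0.1c_w\Big(\frac{1.6(n-1)}{n}-1\Big)>0.$$
All feasible directions are nonnegative, so the minimum is strict. Its waiting cost is $0.01c_wn(n-1)/2$. On the other hand, $\rho_c=(\ln9)/0.8>2$, so (4) with a small fixed $\theta$ gives $f^*\le Cn$. □

## 4. Global Optimality Conditions

### 4.1. Balanced Schedules

The cost $f$ is defined for any number of appointments. For a schedule $r$, let $m_i=p_i\Delta_i$ be the saving from deleting appointment $i$. Let $m(t)$ be the increase in cost from adding an appointment at time $t\in[0,T]$. We call $r$ **$\eta$-balanced** if
$$\nabla f(r)\cdot(\tilde r-r)\ge-\eta n\quad\text{for every schedule }\tilde r, \tag{B1}$$
$$\max_im_i\le\inf_t m(t)+\eta. \tag{B2}$$
Condition (B1) is approximate stationarity, and (B2) is the price test.

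Both marginal costs have a convenient representation. Let $I(t,s)$ be the provider's idle time in $[t,s]$, including idle time after $T$. Adding work $z$ at time $t$ raises $V(s)$ by $(z-I(t,s))^+$ for $s\ge t$. Let $Z>0$ be an independent variable with $\mathbb P(Z>z)=\mathbb E(U-z)^+$, so that $\mathbb EZ^2=\mathbb EU^3/3$. Put
$$\Gamma(t)=\omega\{s\ge t:I(t,s)<Z\}.$$
Then (2) gives
$$m(t)=p(t)\big(\mathbb E\Gamma(t)-\kappa\big),\qquad m_i=p_i\big(\mathbb E[\Gamma(r_i)\mid A_i=0]-\kappa\big). \tag{5}$$

**Proposition 4.** *Moving appointment $i$ to time $t$ and reordering lowers the cost by at least $m_i-m(t)$. A schedule that no such move improves is $0$-balanced.*

**Proof.** Deleting a patient can only increase $I(t,s)$. By (5), it can only lower the cost of a subsequent insertion. This proves the first claim and hence (B2).

For (B1), we first show that $\partial f/\partial r_k\ge\partial f/\partial r_{k+1}$ whenever two appointments satisfy $r_k=r_{k+1}$. In that case $\Delta_k=\Delta_{k+1}$ and $b_k=b_{k+1}$. In general,
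$$y_k-y_{k-1}=\mathbb P(W_k=0)\big(b_k+\mathbb E[\gamma_k\mid W_k=0]\big)-b_k.$$
Because $W_{k+1}=W_k+Y_k$, we have $\mathbb P(W_{k+1}=0)\le\mathbb P(W_k=0)$. The function $\chi(z)=\mathbb E[\gamma_{k+1}\mid W_{k+1}+Y_{k+1}=z]$ is nondecreasing, and $\chi(0)=0$. Therefore
$$\mathbb E[\gamma_k\mid W_k=0]\ge\mathbb E\big[\mathbf 1\{Y_k>0\}\chi(Y_k+Y_{k+1})\big]\ge\mathbb E\chi(Y_k)=\mathbb E[\gamma_{k+1}\mid W_{k+1}=0],$$
which proves the claimed order.

Now consider the patients booked at a common time $t$. If $t<T$, the last of them can be moved later, so all their partial derivatives are nonnegative. If $t>0$, the first can be moved earlier, so all are nonpositive. This gives (B1) with $\eta=0$. □

We can now state the main result.

**Theorem 5.** *Suppose that Assumption 1 holds.*

(i) *For all $n\ge2$ and $T>0$, every schedule that satisfies (B2) with $\eta\le1$ has*
$$f(r)\le Cf^*\qquad\text{and}\qquad f(r)\le f^*+C(n+T)\sqrt n.$$

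(ii) *For every $\varepsilon>0$, there exist $\eta>0$ and $n_0$ such that, for all $n\ge n_0$ and all $T>0$, every $\eta$-balanced schedule has*
$$f(r)\le(1+\varepsilon)f^*.$$

*In particular, both conclusions apply to every schedule that cannot be improved by moving one appointment.*

The proof occupies the rest of this section. It is organized around the *price level*
$$\Lambda=\max\{1,m_1,\dots,m_n\}\le Cn.$$
Section 4.2 proves (i). Section 4.3 proves (ii) when $\Lambda$ is large, and Section 4.4 proves it when $\Lambda$ is bounded.

### 4.2. The Price Test

We will linearize the cost along each sample path. The next lemma controls the resulting correlation between a patient's work and its marginal cost.

**Lemma 6.** *Let $\Gamma_i\ge0$ be square-integrable functions of $(Y_1,\dots,Y_n,Z)$, with $\Gamma_i$ nondecreasing in $Y_i$. Put $\Gamma_i^0=\mathbb E[\Gamma_i\mid A_i=0]$ and $\Gamma_i^1=\mathbb E[U_i\Gamma_i\mid A_i=1]$. Suppose that $\Gamma_i^0\le C\Lambda$ and*
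$$\sum_i\operatorname{Cov}(Y_i,\Gamma_i)\le\theta\sum_i\mathbb E\Gamma_i+\frac{CN}\theta\qquad\text{for all }\theta\in(0,1]. \tag{6}$$
*Then $\Gamma_i^1\ge\Gamma_i^0$ and $\sum_i(\Gamma_i^1-\Gamma_i^0)\le CN\sqrt\Lambda$.*

**Proof.** Monotonicity and Chebyshev's association inequality give $\Gamma_i^0\le\mathbb E[\Gamma_i\mid A_i=1]\le\Gamma_i^1$. Hence $\mathbb E\Gamma_i\le\Gamma_i^1$ and
$$\operatorname{Cov}(Y_i,\Gamma_i)\ge p_i(1-p_i)(\Gamma_i^1-\Gamma_i^0).$$
The sum $R=\sum_i(\Gamma_i^1-\Gamma_i^0)$ thus satisfies $cR\le\theta(Cn\Lambda+R)+CN/\theta$. Take $\theta$ to be a small constant multiple of $\Lambda^{-1/2}$. □

**Proposition 7.** *If $r$ satisfies (B2) with $\eta\le1$, then every schedule $\tilde r$ satisfies*
$$f(r)+\Lambda\bar I_{\tilde r}\le f(\tilde r)+CN\sqrt\Lambda. \tag{7}$$
*Consequently,*
$$\bar I_r+\bar I_{r^*}\le \frac{CN}{\sqrt\Lambda},\qquad N\sqrt\Lambda\le Cf^*,\qquad f(r)\le Cf^*,\qquad \Lambda^2\le Cf^*. \tag{8}$$

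**Proof.** Let $X=\sum_iY_i\delta_{r_i}$. For $s\ge0$, define the random interval
$$J_s=\{t\in[0,s]:I(t,s)<Z\}.$$
Either $J_s=[0,s]$, or $J_s=(u,s]$ with $V(u)=0$ and $I(u,s)=Z$. In both cases, conservation of work gives $X(J_s)-|J_s|\ge V(s)-Z$.

For the competing schedule, put $\tilde a=\sum_jp(\tilde r_j)\delta_{\tilde r_j}+\bar I_{\tilde r}(dt)$. Its mean workload satisfies $\tilde v(s)\ge\tilde a(J)-|J|$ for every interval $J\subseteq[0,s]$ that contains $s$. This inequality is deterministic, so it applies to $J_s$ and gives
$$\tilde v(s)\ge V(s)+(\tilde a-X)(J_s)-Z\,\mathbf 1\{s<T+L+Z\}.$$
The indicator is permitted because, for $s\ge T+L+Z$, we have $V(s)=0$ and $J_s\cap[0,T]=\emptyset$. Integrate against $\omega$ and take expectations. With $\Gamma_i=\Gamma(r_i)$, this gives
$$\int(\tilde v-v)\,d\omega\ge\int\mathbb E\Gamma(t)\,\tilde a(dt)-\sum_ip_i\Gamma_i^1-CN. \tag{9}$$

We next check the hypotheses of Lemma 6. Each $\Gamma_i$ is nondecreasing in $Y_i$, and (5) gives $\Gamma_i^0\le C\Lambda$. The left side of (6) equals $\mathbb E\int M(J_s)\,\omega(ds)$, where $M=X-\mathbb EX$.

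If $J_s$ contains $k(s)$ appointments, they are the last $k(s)$ booked at or before $s$. Lemma 1, applied backward from $s$, gives $\mathbb EM(J_s)\le\theta\,\mathbb Ek(s)+C/\theta$. We use this for $s\le T+n$ and note that $\int\mathbb Ek(s)\,\omega(ds)=\sum_i\mathbb E\Gamma_i$. For larger $s$, put $M^*=\max_k|\sum_{i\ge k}(Y_i-p_i)|$. Because $L\le n+M^*$, the contribution of $s>T+n$ is at most $c_w\mathbb E[M^*(M^*+Z)]\le Cn$. This proves (6).

Lemma 6 lets us replace $\Gamma_i^1$ by $\Gamma_i^0$ in (9). By (2) and (5),
$$f(\tilde r)-f(r)\ge\sum_jm(\tilde r_j)-\sum_im_i+\int\mathbb E\Gamma(t)\,\bar I_{\tilde r}(dt)-CN\sqrt\Lambda.$$
By (B2), the first two sums together are at least $-n$, and $\mathbb E\Gamma(t)\ge m(t)^+\ge\Lambda-1$. Since $\bar I_{\tilde r}\le T$, we obtain (7).

Taking $\tilde r=r$ and $\tilde r=r^*$ gives the first bound in (8). The second follows from Lemma 2(ii) whenever $\Lambda\le C$. This includes the case $T\ge2n$, in which $\bar I_r\ge N/3$. Otherwise, take $l=\lfloor\alpha\Lambda\rfloor\in[1,n/2]$ for a small constant $\alpha$. Lemma 2(ii) applied to $r^*$ gives
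$$n\sqrt l\le Cf^*+C\sqrt\alpha\,n\sqrt l,$$
which proves the second bound. The third then follows from (7). Finally, $\Lambda\le1+m(T)\le1+c_ww_{n+1}+c_o\le C\sqrt{f(r)}$. □

Because $\Lambda\le Cn$, Proposition 7 proves Theorem 5(i).

### 4.3. High Prices

When prices are high, both $r$ and $r^*$ leave little idle time. Unless their queues are long, the two schedules must then be close, and stationarity becomes informative.

**Proposition 8.** *If $r$ is $\eta$-balanced with $\eta\le1$, then*
$$f(r)\le\big(1+C\Lambda^{-1/2}+Cn^{-1/5}\big)f^*.$$

**Proof.** Put $\delta=\max_i|r_i^*-r_i|/T$, and mark quantities of $r^*$ with a star. We first prove
$$f^*\ge f(r)+\nabla f(r)\cdot(r^*-r)-C\delta f^*-Cn\Lambda\delta^2. \tag{10}$$

Let $\Psi=\sum_jb_jW_j$, with the weights $b_j$ of $r$ held fixed. Define $\gamma_i^0$ and $\gamma_i^1$ as in Lemma 6. The subgradient inequality gives
$$\gamma_i^0\le\mathbb E[\Psi\mid A_i=1]-\mathbb E[\Psi\mid A_i=0]=\Delta_i+c_I-c_ww_i\le\gamma_i^1. \tag{11}$$
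In particular, $\gamma_i^0\le C\Lambda$. Let $k_j$ be the last index $k\le j$ with $W_k=0$. By Lemma 1,
$$\sum_i\operatorname{Cov}(Y_i,\gamma_i)=\sum_jb_j\,\mathbb E\sum_{i=k_j}^{j-1}(Y_i-p_i)\le\theta\sum_i\mathbb E\gamma_i+\frac{Cn}\theta.$$
Lemma 6 and (8) now give $\sum_i(\gamma_i^1-\gamma_i^0)\le Cf^*$.

Couple the two schedules by using the same service times and generating $A_i$ and $A_i^*$ from a common uniform variable. Then $\mathbb E[\gamma_i(Y_i^*-Y_i)]$ equals $(p_i^*-p_i)\gamma_i^0$ if $p_i^*\ge p_i$, and $(p_i^*-p_i)\gamma_i^1$ otherwise. Since $|p_i^*-p_i|\le C\delta$, convexity of $\Psi$ and (11) give
$$\sum_jb_j(w_j^*-w_j)\ge-\sum_iy_i(x_i^*-x_i)+\sum_i(p_i^*-p_i)(\Delta_i+c_I-c_ww_i)-C\delta f^*.$$
Add $\sum_i(p_i^*-p_i)(c_ww_i^*-c_I)$ to both sides, and use $\sum_i(w_i+w_i^*)\le Cf^*$. The result is
$$f^*-f(r)\ge-\sum_iy_i(x_i^*-x_i)+\sum_i(p_i^*-p_i)\Delta_i-C\delta f^*.$$
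Taylor's formula for $P$, the bound $|\Delta_i|\le C\Lambda$, and (1) give (10).

We turn to the proposition. It follows from $f(r)\le Cf^*$ when $\Lambda$ or $n$ is bounded, so we may assume that $n$ is large and $T<2n$. If $f^*\ge n^{8/5}$, then (7) and (8) give
$$f(r)-f^*\le Cn(f^*)^{1/4}\le Cn^{-1/5}f^*.$$

Suppose instead that $f^*<n^{8/5}$. Then $\sum_ip_i-T\le w_{n+1}\le Cn^{4/5}$, so $T\ge cn$. By Lemma 2(iii) and (8), the counting functions of both schedules are within $C(n\Lambda^{-1/2}+\sqrt{f^*})$ of $\int_0^tds/p(s)$. That function has slope at least one, so
$$\delta\le C\big(\Lambda^{-1/2}+\sqrt{f^*}/n\big)\le C\big(\Lambda^{-1/2}+n^{-1/5}\big).$$
By (8), we also have $n\le C\Lambda^{-1/2}f^*$ and $\Lambda\le Cn^{4/5}$. Therefore
$$\eta n+n\Lambda\delta^2\le Cn+C\Lambda f^*/n\le C\big(\Lambda^{-1/2}+n^{-1/5}\big)f^*.$$
Substituting these bounds and (B1) into (10) completes the proof. □

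### 4.4. Bounded Prices

When prices are bounded, queues are short, and individual gaps affect the leading term of the cost. We compare each part of the session with a queue in steady state. For i.i.d. variables $Y_j$ with show-up probability $q\in(0,1)$, define
$$w_\infty(\xi,q)=\mathbb E\sup_{k\ge0}\sum_{j=1}^k(Y_j-\xi),\qquad e(\xi,q)=q\big(c_ww_\infty(\xi,q)-c_I\big),$$
$$h(q,\pi)=\inf_{\xi>q}\{e(\xi,q)+\pi\xi\}.$$
Here $w_\infty$ is finite exactly when $\xi>q$. The quantity $h$ is the least steady-state cost per appointment when time is charged at rate $\pi\ge0$.

A *block* $B$ is a set of consecutive patients. Its cost is $K_B=\sum_{i\in B}q_i(c_ww_i-c_I)$.

**Lemma 9.** (i) *The function $h$ is continuous on $(0,1)\times[0,\infty)$ and locally Lipschitz where $\pi>0$. Moreover, $h(q,0)=-c_Iq$.*

(ii) *Fix $q$, $\pi$, and $\varepsilon>0$. Every block of $l$ patients with show-up probabilities in $[q,\bar q]$ that is booked within an interval of length $D$ satisfies*
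$$K_B+\pi D\ge l\big[h(q,\pi)-c_I(\bar q-q)-\varepsilon\big]-C_{q,\pi,\varepsilon}.$$

**Proof.** The identity of Spitzer (1956) states that
$$w_\infty(\xi,q)=\sum_{k\ge1}k^{-1}\,\mathbb E(Y_1+\dots+Y_k-k\xi)^+.$$
Each term is convex in $\xi$. It is also convex in $q$, being a binomial average of a convex sequence. Thus $w_\infty$ is locally Lipschitz on $\{\xi>q\}$. It is lower semicontinuous and infinite on $\{\xi\le q\}$.

For $(q,\pi)$ in a compact set with $\pi>0$, the minimizing pairs $(\xi,q)$ therefore stay in a compact subset of $\{\xi>q\}$. This proves the Lipschitz claim. Since $w_\infty\to0$ as $\xi\to\infty$, we have $h(q,0)=-c_Iq$. Continuity at $\pi=0$ follows from upper semicontinuity and $h\ge-c_Iq$.

For (ii), let $\psi_k(x_1,\dots,x_k)$ be the mean wait after $k$ patients with probability $q$ and the given gaps, starting from an empty system. This function is convex and nonincreasing. Define $h_k$ like $h$, with $\psi_k(\xi,\dots,\xi)$ in place of $w_\infty$ and with $\xi\ge0$. Then $h_k\uparrow h$. This is immediate for $\pi=0$. For $\pi>0$, take a limit point of the bounded minimizers and use monotone convergence.

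Each patient after the first $k$ in the block has mean wait at least $\psi_k$ evaluated at the preceding $k$ gaps. For $l>k$, Jensen's inequality bounds the sum of these waits below by $(l-k)\psi_k(\xi,\dots,\xi)$, where $\xi=D/(l-k)$. Hence
$$K_B+\pi D\ge(l-k)\big(h_k(q,\pi)+c_Iq\big)-c_I\bar q\,l.$$
This inequality is trivial for $l\le k$. Choose $k$ with $h_k\ge h-\varepsilon$. □

**Proposition 10.** *Along any sequence of $\eta$-balanced schedules with $n\to\infty$, $\eta\to0$, and $\Lambda$ bounded, we have $f(r)/f^*\to1$.*

**Proof.** Constants in this proof may depend on the bound for $\Lambda$, and we pass to subsequences freely. Since $\Delta_i\ge c_ww_i-c_I$ and $w_{n+1}\le w_n+1$, all $w_i$ are bounded. Hence $f(r)=c_IT+O(n)$, and $T\ge cn$ for large $n$. If $T/n\to\infty$, the claim follows from $f^*\ge c_I(T-n)$. We may therefore assume that $T/n\to\tau\in(0,\infty)$.

*Step 1: Distant patients interact weakly.* By (3) and Lemma 2(i), the sum of $x_k-p_k$ over any window of a sufficiently large fixed length is at least one. Thus, for some fixed $\theta\in(0,1]$,
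$$\sum_{k=i}^{j-1}(x_k-p_k)\ge5\theta(j-i)-C\qquad(1\le i<j\le n+1). \tag{12}$$

Consider probabilities $q$ with $q_k\le p_k+\theta$ for all but at most one $k$. By (12) and Lemma 1, the corresponding waiting times are uniformly integrable. The event $\{W_{i+1}>0,\dots,W_j>0\}$ requires $\sum_{k=j-l}^{j-1}(Y_k-x_k)>0$ for some $l\ge j-i$. Its probability is therefore at most $C(j-i)^{-3/2}$. In particular, $y_i\le C$. Moreover,
$$0\le\frac{\partial w_j}{\partial q_i}\le\mathbb E\big[U_i\mathbf 1\{W_{i+1}>0,\dots,W_j>0\}\mid A_i=1\big]\le C(j-i)^{-3/2}. \tag{13}$$
To see the last inequality, note that $U_i>\theta(j-i)$ contributes at most $C(j-i)^{-2}$. On the complement, one of the same sums, with $Y_i$ set to zero, must exceed $-\theta l$. That event is independent of $U_i$, and Lemma 1 applies to it.

We record two consequences. First, let $B$ be a block of $l$ patients, and put $q=\mathbf p+\alpha\mathbf 1_B$ with $|\alpha|$ small. The derivative in (13) is the difference between the values of $w_j$ at $q_i=1$ and $q_i=0$. By (13), each of these values changes by at most $C|\alpha|$ under the perturbation, and so does $w_j$ itself. The derivative thus changes by at most $C\min\{|\alpha|,(j-i)^{-3/2}\}$. Summing over $j$ shows that $\partial F/\partial q_i$ changes by at most $C|\alpha|^{1/3}$. By (13), the cost outside $B$ changes by $O(\sqrt l)$. The perturbed block cost therefore satisfies
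$$K_B(\alpha)=K_B(0)+\alpha\sum_{i\in B}\Delta_i+O\big(l|\alpha|^{4/3}+\sqrt l\big). \tag{14}$$

Second, if the distance from $t$ to $\{r_1,\dots,r_n,T\}$ tends to infinity, then
$$m(t)=-c_Ip(t)+o(1). \tag{15}$$
Indeed, by uniform integrability, the inserted patient's mean wait tends to zero, and so does the increase in each later $w_j$, uniformly in $j$. The enlarged schedule satisfies (12) with a larger constant. Hence (13) bounds these increases by a summable sequence, and their sum tends to zero.

*Step 2: A price for time.* In gap coordinates, $\nabla f(r)\cdot(\tilde r-r)=\sum_{i=0}^nd_i(\tilde x_i-x_i)$, where
$$d_i=-y_i+\sum_{k=i+1}^np'(r_k)\Delta_k.$$
Define $\pi_i=y_i+d_i-\min_jd_j$. By this definition and (B1),
$$\pi_i\ge y_i\ge0,\qquad \sum_{i=0}^n(\pi_i-y_i)x_i\le\eta n,\qquad \pi_i-\pi_{i-1}=-p'(r_i)\Delta_i=O(1/n). \tag{16}$$
Since $\pi_i=y_i$ for some $i$, all $\pi_i$ are bounded. Convexity of $F(\cdot,\mathbf p)$ and (16) give
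$$F(x,\mathbf p)+\sum_i\pi_ix_i\le F(\tilde x,\mathbf p)+\sum_i\pi_i\tilde x_i+\eta n \tag{17}$$
for every $\tilde x\ge0$, whether or not its entries sum to $T$.

For $s\in[0,1]$, let $i(s)$ be the number of appointments at or before $sT$. By (12), an interval of length $D$ contains at most $C(D+1)$ appointments. Along a subsequence, $i(s)/n$ and $\pi_{i(s)}$ therefore converge uniformly to Lipschitz functions $\nu(s)$ and $\pi(s)\ge0$. We also regard $\nu$ as a probability measure. Put
$$H(s)=h\big(P(s),\pi(s)\big).$$

*Step 3: The limiting cost.* For an interval $J\subseteq[0,1]$, let $K(J)$ be the cost of the block with $r_i/T\in J$. We claim that
$$\frac{K(J)}n\to\int_JH\,d\nu-\tau\int_J\pi\,ds. \tag{18}$$
Apply Lemma 9(ii) on each cell of a fine partition of $J$. Letting $n\to\infty$ and then refining the partition shows that the lower limit is at least the right side of (18). The same argument applied to $r^*$, whose cell counts sum to $n$, gives
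$$f^*\ge c_IT+n\min H-T\int_0^1\pi\,ds-o(n). \tag{19}$$

For the upper bound, take a fine partition of $[0,1]$. In each cell, let $\bar q$ and $\bar\pi$ be the maxima of $P$ and $\pi$, and choose $\xi>\bar q$ that nearly attains $h(\bar q,\bar\pi)$. Construct $\tilde x$ by giving gap $\xi$ to the patients of that cell, except that the last one receives gap $\sqrt n$. Put $\tilde x_0=0$.

By induction over the cells, the expected work carried into the next cell tends to zero, and each mean wait is at most $w_\infty(\xi,\bar q)+o(1)$. The upper limit of the right side of (17), divided by $n$, thus exceeds $\int H\,d\nu$ by an arbitrarily small amount. The left side of (17) is $K([0,1])+T\int_0^1\pi\,ds+o(n)$. This proves (18) for $J=[0,1]$. Additivity and the lower bounds then prove it for every $J$. In particular,
$$f(r)=c_IT+n\int H\,d\nu-T\int_0^1\pi\,ds+o(n). \tag{20}$$

By (19), (20), and $f^*\ge cn$, it remains to show that $H=\min H$ on the support of $\nu$.

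*Step 4: $H$ does not vary where patients are booked.* Fix $s\in(0,1)$ at which $\nu$ and $\pi$ are differentiable and $\nu'(s)>0$. Put $\xi=\tau/\nu'(s)$. Let $B$ be the block booked in $(sT,(s+\delta_n)T]$, and let $l$ be its size. By (18) and uniform convergence, we may let $\delta_n\to0$ so slowly that
$$l\to\infty,\qquad \frac{\delta_nT}l\to\xi,\qquad \frac{K_B(0)}l\to H(s)-\pi(s)\xi,\qquad \frac{\pi_{i(s+\delta_n)}-\pi_{i(s)}}{\delta_n}\to\pi'(s).$$
Let $\bar\Delta$ be a limit point of $l^{-1}\sum_{i\in B}\Delta_i$. Summing the last identity of (16) over $B$ gives
$$\pi'(s)\xi+P'(s)\bar\Delta=0. \tag{21}$$
Apply Lemma 9(ii) to the perturbed block and use (14). For all $\varpi\ge0$ and all small $|\alpha|$, we obtain
$$h(P(s)+\alpha,\varpi)\le H(s)+(\varpi-\pi(s))\xi+\alpha\bar\Delta+C|\alpha|^{4/3}. \tag{22}$$
Now take $\alpha=P(s+\zeta)-P(s)$ and $\varpi=\pi(s+\zeta)$. By (21), $H(s+\zeta)\le H(s)+o(|\zeta|)$ for both signs of $\zeta$. Hence $H'(s)=0$ whenever this derivative exists.

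*Step 5: The price test links separate parts of the day.* Every patient contributes at least $-c_I$ to a block cost. Thus (18) implies
$$\int_J\pi\,ds\le C\nu(J)\qquad\text{for every interval }J. \tag{23}$$
Let $\mathcal O=\{\pi>0\}$. By (23), the closure of $\mathcal O$ lies in the support of $\nu$, and $\nu'>0$ almost everywhere on $\mathcal O$. By Lemma 9(i) and Step 4, $H$ is constant on each component of $\mathcal O$. Outside $\mathcal O$, it equals $-c_IP$. Since $H$ is continuous, it follows that $H$ is Lipschitz on $[0,1]$. Step 4 then gives $H'=0$ almost everywhere outside
$$\mathcal E=\{s\in(0,1):\nu'(s)=0\}.$$
If $\mathcal E$ is empty, then $H$ is constant and the proof is complete.

Otherwise, let $\lambda$ be a limit point of $\inf_tm(t)$, which lies between $-c_I$ and $m(T)\le C$. Take $s\in\mathcal E$. By (23), $\pi(s)=0$. Since $\nu'(s)=0$, there are appointment-free intervals within distance $o(T)$ of $sT$ whose lengths tend to infinity. By (15),
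$$H(s)=-c_IP(s)\ge\lambda.$$
The Lipschitz function $(\lambda-H)^+$ therefore vanishes on $\mathcal E$ and has derivative zero almost everywhere. Hence $H\ge\lambda$ on $[0,1]$.

Conversely, $m_i\ge-c_Ip_i$ and (B2) give $-c_IP\le\lambda$ on the support of $\nu$. Thus $H\le\lambda$ at every point of the support outside $\mathcal O$. Because $\mathcal O\ne[0,1]$, every component of $\mathcal O$ has such a point as an endpoint, so $H\le\lambda$ on $\mathcal O$ as well. We conclude that $H=\lambda=\min H$ on the support of $\nu$. □

**Proof of Theorem 5(ii).** If the claim fails, there is a sequence of $\eta$-balanced schedules with $n\to\infty$, $\eta\to0$, and $f(r)>(1+\varepsilon)f^*$. Along a subsequence, either $\Lambda\to\infty$ or $\Lambda$ is bounded. The first case contradicts Proposition 8, and the second contradicts Proposition 10. □

## 5. Algorithm

Theorem 5 suggests replacing multiple starts with the following procedure.

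**Step 0.** Choose $\eta\in(0,1]$ and any schedule.

**Step 1.** Run a monotone first-order method until (B1) holds.

**Step 2.** If $m_i>m(t)+\eta$ for some $i$ and $t$, move appointment $i$ to time $t$ and return to Step 1. Otherwise, stop.

By Proposition 4, each move lowers the cost by more than $\eta$. Since $-c_In\le F\le Cn^2$, there are $O(n^2/\eta)$ moves, and the output is $\eta$-balanced. Step 2 requires only a search over the single variable $t$. By (5), all its quantities can be estimated from sample paths of the current schedule. The guarantee concerns the exact expectations; we do not analyze sampling error.

## 6. Scheduling Patterns and the Value of Distribution Information

We now describe the optimum at a fixed load $\rho=n/T$. Define $g(u,q)=u\,e(1/u,q)$ for $u>0$ and $g(0,q)=0$. This is the steady-state cost per unit time at booking rate $u$. It is convex in $u$, being the perspective of a convex function. Also define
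$$\beta_\lambda(s)=\max_{0\le t\le\min\{s,1\}}\Big\{t+\frac\lambda{P(t)}\Big\},\qquad \Phi=\sup_{\lambda\ge0}\Big\{\lambda\rho-\int_0^\infty(\beta_\lambda(s)-s)^+ds\Big\}. \tag{24}$$

**Theorem 11.** *Suppose that Assumption 1 holds, and let $n\to\infty$ with $T=n/\rho$.*

(i) *If $\rho<\rho_c$, then*
$$\frac{f^*}T\to c_I+\min\Big\{\int_0^1g(u(s),P(s))\,ds:\ u\ge0,\ \int_0^1u\,ds=\rho\Big\}.$$
*For $\eta$-balanced schedules with $\eta\to0$, every weak limit of $T^{-1}\sum_i\delta_{r_i/T}$ has a density that solves this convex program.*

(ii) *If $\rho=\rho_c$, then $f^*=\Theta(n^{4/3})$.*

(iii) *If $\rho>\rho_c$, then $\Phi>0$ and $f^*=c_w\Phi T^2+O(n^{3/2})$. The schedule (25) below attains this value up to $O(n^{3/2})$.*

**Proof.** (i) By (4), $f^*=O(n)$. By (8), $\Lambda$ is bounded, so the proof of Proposition 10 applies. Put $u=\rho\nu'$ and $\lambda=\min H$. By (20), $f(r)/T-c_I\to\lambda\rho-\int_0^1\pi\,ds$.

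The definition of $h$ gives $g(\tilde u,P)\ge\lambda\tilde u-\pi$ for every $\tilde u\ge0$. We claim that equality holds almost everywhere for $\tilde u=u$. Where $u=0$, this follows from (23). Where $u>0$, take $\alpha=0$ and $\xi=1/u$ in (22). Since $e(\cdot,q)$ is convex, nonincreasing, and lower semicontinuous, conjugate duality gives
$$e(\xi,P)=\sup_{\varpi\ge0}\{h(P,\varpi)-\varpi\xi\}\le\lambda-\pi\xi.$$
Hence $u$ solves the program, whose value is $\lambda\rho-\int_0^1\pi\,ds$. Optimal schedules are $0$-balanced, so this also proves the convergence of $f^*/T$.

(ii) For the upper bound, take $\theta=n^{-1/3}$ in (4). Lemma 2(iii) at $t=T$ gives $\bar I_{r^*}\le C\sqrt{f^*}$. Lemma 2(ii) with $l=\lfloor n^{2/3}\rfloor$ then gives $n^{4/3}\le C(f^*+n^{2/3}\sqrt{f^*})$, which proves the lower bound.

(iii) Given any schedule, consider the deterministic queue that receives work $p_i/T$ at time $r_i/T$. Let $\mathcal B$ be its set of busy times. Let $t(s)\le\min\{s,1\}$ be the arrival time of the work served at $s\in\mathcal B$. Then $\int_{\mathcal B}ds/P(t(s))=\rho$, and the integrated workload is
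$$\int_{\mathcal B}(s-t(s))\,ds=\lambda\rho-\int_{\mathcal B}\Big(t(s)+\frac\lambda{P(t(s))}-s\Big)ds$$
for every $\lambda\ge0$. It is therefore at least $\Phi$. Workload is convex in the work supplied, so Jensen's inequality and (2) give $f^*\ge c_w\Phi T^2-O(n)$.

The function of $\lambda$ in (24) is concave and vanishes at zero. Its right derivative there is $\rho-\rho_c>0$, and it tends to $-\infty$. It thus has a maximizer $\lambda>0$, and $\Phi>0$. Put $\bar s=\beta_\lambda(1)$, so that $\beta_\lambda(s)>s$ exactly when $s<\bar s$.

Let $t^-(s)$ and $t^+(s)$ be the earliest and latest maximizers in the definition of $\beta_\lambda(s)$. Both are nondecreasing. Among the maximizers, $t^-$ has the largest value of $1/P$ and $t^+$ the smallest. The one-sided optimality conditions for $\lambda$ therefore read
$$\int_0^{\bar s}\frac{ds}{P(t^+(s))}\le\rho\le\int_0^{\bar s}\frac{ds}{P(t^-(s))}.$$
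Let $t(s)$ follow $t^-$ up to a switching point and $t^+$ thereafter. Choose the switching point so that the integral equals $\rho$. Then $t$ is nondecreasing and $\int_0^{\bar s}(s-t(s))\,ds=\Phi$. Define the schedule by
$$r_i=T\,t(s_i),\qquad\text{where}\quad\int_0^{s_i}\frac{ds}{P(t(s))}=\frac{i-1}T. \tag{25}$$

Because $P\circ t$ has bounded variation, $\sum_{k=j}^{i-1}p_k=T(s_i-s_j)+O(1)$ uniformly in $j\le i$. Since $r_j\le Ts_j$, Lemma 1 gives
$$w_i=\mathbb E\max_{j\le i}\Big(r_j+\sum_{k=j}^{i-1}Y_k\Big)-r_i\le T\big(s_i-t(s_i)\big)+C\sqrt n.$$
Multiplying by $p_i$ and summing produces a Riemann sum of a function of bounded variation. Hence $\sum_ip_iw_i\le\Phi T^2+O(n^{3/2})$. Idle time and overtime cost $O(n)$. □

**Remark 1.** Schedule (25) books patients only at times when $t+\lambda/P(t)$ attains its running maximum. Where this maximum increases, appointments are spaced about $p(r_i)$ apart. An interval on which the function falls below its running maximum receives no appointments and is filled by a block booked at its start. Any work that remains at the end of the session comes from the last block.

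A nonincreasing profile therefore spreads patients over the session, with a block at the end. A profile with $\lambda P'(0)>P(0)^2$ produces a block at the opening. These are large-session counterparts of the spreading and front-loading that Homem-de-Mello et al. (2022) observe numerically.

**Remark 2.** Homem-de-Mello et al. (2022) find that their method gains more over a distributionally robust schedule when the clinic is congested. They suggest that either the robust schedule is conservative or distribution information is more useful under congestion. Schedule (25) uses only the mean of the service time, yet its relative error is $O(n^{-1/2})$ for every distribution in Assumption 1. For $\rho>\rho_c$, a relative gain that persists as $n$ grows therefore cannot be due to the information itself.

## 7. Conclusions

Time-dependent attendance can create local minima that cost order $n$ times the optimum. For i.i.d. service times and a fixed smooth show-up profile, the ability to move one appointment to any other time is enough to escape them. Every schedule that is stable under such moves is asymptotically optimal, at every load.

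The main theorem is asymptotic. The argument for bounded prices uses compactness and gives no explicit value of $n_0$, so for small clinics we prove only the bounds of Theorem 5(i). A convergence rate in that regime, an analysis of sampling error, and an extension to patients with different service distributions or show-up profiles remain open.
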